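# How many vertices do reference polytopes need to approximate all feasibility sets?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Markov Decision Process with $d$ evaluation metrics, the expected totals attainable from a state form a polytope, the feasibility set. Aspiration-based planning replaces these sets by simplices that are consistent with the Bellman recursion. This suffices to fulfill one given aspiration, but the simplices may miss almost all of the agent's options.

We ask how many vertices Bellman-consistent polytopes need in order to approximate the feasibility set of every state, in every direction, up to a small constant fraction of its width. For horizon $H$ and every fixed $d\ge2$, the answer is $H^{d/2-1}$, up to a factor $O(\log^3H)$. Pruning every backup with an optimal coreset gives $H^{(d-1)/2}$. In particular, polylogarithmically many vertices suffice for two metrics, while three metrics require $\Omega(\sqrt H)$. From three metrics on, every consistent choice of simplices can be forced to lose a factor $\Omega(H^{1/6})$ in width.

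## 1 Introduction

Dima, Fischer, Heitzig and Oliver [8] study agents that must steer the expected total of $d$ evaluation metrics into a given convex set, called an aspiration. The sets of attainable totals can have superpolynomially many vertices [9], so their algorithm uses one *reference simplex* per state instead. It is correct because each simplex lies inside the Bellman backup of the simplices at the successor states.

The simplices are chosen to meet one aspiration at the initial state. Yet their size at the other states matters too. It limits how large the propagated aspirations can be, and which new instructions the agent can accept in mid-episode without planning again. In this work, we ask what it costs to retain nearly all options at all states. We allow any Bellman-consistent family of polytopes and count its vertices. Since the metrics have no common unit, we measure the error in each direction against the range that is feasible in that direction at that state.

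For a single convex set this is the $\varepsilon$-kernel problem, and $O(\varepsilon^{-(d-1)/2})$ vertices suffice [2,6]. The same holds for a single Minkowski average [10]. Running convex hull value iteration [3] with an $(\varepsilon/H)$-kernel after each backup therefore needs $O((H/\varepsilon)^{(d-1)/2})$ vertices. This is the best bound we know how to obtain from earlier work. Kernels can be merged without accumulating error when all sets share a reference frame [1], but feasibility sets of different states need not share one. Work on bounded-memory strategies for multi-objective MDPs [7] concerns what is achievable from a given initial state.

We will see that the true exponent is $(d-2)/2$. For the upper bound, we show that one coordinate of the space of directions can be handled at polylogarithmic cost by a dyadic grid common to all states. For the lower bound, we show that no further coordinate can be saved, because one metric suffices to hide arbitrary shears of the others. Keeping the polytopes accurate then amounts to tracking a random walk in $d-2$ dimensions. This last step is related to memory bounds for the coin problem [4,5] and for approximate counting [12].

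## 2 Preliminaries

*Environment.* As in [8], an environment is a finite acyclic MDP in which each transition $(s,a)\to s'$ yields a *Delta* $f(s,a,s')\in\mathbb R^d$. We write $H(s)$ for the largest number of steps that can follow $s$, and call $H=\max_sH(s)$ the horizon. Throughout, $m=d-2$, and implied constants depend only on $d$.

*Support, width.* For a nonempty compact set $K$, put $h_K(y)=\max_{v\in K}y\cdot v$ and $w_K(y)=h_K(y)+h_K(-y)$. The width $w_K$ is a seminorm. By a classical inequality of Minkowski, the centroid $o$ of a convex $K\subset\mathbb R^d$, taken in its affine hull, satisfies
$$h_K(y)-y\cdot o\ge w_K(y)/(d+1).\tag{1}$$

*Backups, feasibility.* The backup of a family of polytopes $P=(P(s))_s$ at a nonterminal state is
$$BP(s)=\operatorname{conv}\bigcup_a\mathbb E_{s'\sim s,a}\big(f(s,a,s')+P(s')\big),$$
where the expectation is a weighted Minkowski sum. Its support function is $\max_a\mathbb E[y\cdot f+h_{P(s')}(y)]$. The feasibility sets satisfy $\mathcal V(s)=\{0\}$ at terminal states and $\mathcal V(s)=B\mathcal V(s)$ elsewhere. Writing $h_s,w_s$ for their support and width functions, we have for every action
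$$h_s(y)\ge\mathbb E[y\cdot f+h_{s'}(y)],\qquad w_s(y)\ge\mathbb E\,w_{s'}(y).\tag{2}$$

*Kernels.* We use the following theorem [2,6]. For $0<\gamma\le1/2$, every nonempty compact $K\subset\mathbb R^n$ has a subset $K'$ of $O_n(\gamma^{-(n-1)/2})$ points with $h_{K'}\ge h_K-\gamma w_K$. Such a subset is called a $\gamma$-kernel.

## 3 Approximating feasibility sets at all states

*Reference systems.* A *reference system* is a family of nonempty polytopes with $P(s)=\{0\}$ at terminal states and $P(s)\subseteq BP(s)$ elsewhere. By induction, $P(s)\subseteq\mathcal V(s)$. Its *size* is the largest number of vertices of any $P(s)$.

The reference simplices of [8] form such a system, and the general propagation scheme of [8] works with any reference system. The size also measures memory. An agent can attain any point of $P(s)$ in expectation by storing only the label of a vertex and updating it randomly after each transition.

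*Accuracy, distortion.* A reference system is *$\varepsilon$-accurate* if $h_{P(s)}\ge h_s-\varepsilon w_s$ for all $s$. For $\varepsilon\le1/(d+1)$, inequality (1) then shows that $P(s)$ contains $\mathcal V(s)$ shrunk about its centroid by the factor $1-(d+1)\varepsilon$. The system has *distortion at most $D$* if $w_{P(s)}\ge w_s/D$ for all $s$. Accuracy $\varepsilon<1/2$ implies distortion at most $1/(1-2\varepsilon)$.

In [8], the vertices are the values of fixed Markov policies. That is too restrictive for our purpose.

**Proposition 1.** *For all $k$ and $D$ there is an environment with $d=2$ and $H=3$ in which the system spanned by the values of any $k$ Markov policies has distortion greater than $D$.*

*Proof.* In state $s_i$, $1\le i\le N$, the agent chooses one of the Deltas $\pm(1,i)$ and stops. For $i<j$, state $s_{ij}$ leads to $s_i$ or $s_j$ with equal probability, and the initial state leads to a random $s_{ij}$. These transitions have zero Delta.

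A Markov policy has value $\alpha_i(1,i)$ at $s_i$, for some $\alpha_i\in[-1,1]$. If $N$ is large, some pair $i<j$ has $|\alpha_i-\alpha_j|\le1/D$ for all $k$ policies. In the direction $(-(i+j)/2,1)$, the set $\mathcal V(s_{ij})$ has width $j-i$. The policies have values $(j-i)(\alpha_j-\alpha_i)/4$ there, which span a width of at most $(j-i)/(2D)$. ∎

Let $k_d(H,\varepsilon)$ be the least $k$ such that every environment with $d$ metrics and horizon at most $H$ has an $\varepsilon$-accurate reference system of size at most $k$.

**Theorem 1.**

*(a) For $d\ge2$ and $0<\varepsilon<1/2$,*
$$k_d(H,\varepsilon)=O\big(\varepsilon^{-d}H^{d/2-1}\log^3(H/\varepsilon)\big).$$

*(b) For $H\ge d\ge3$ and $0<\varepsilon\le2^{-12}m^{-2}$,*
$$k_d(H,\varepsilon)\ge\frac12\left(\frac{\lfloor(H-2)/m\rfloor}{256m^3}\right)^{m/2}=\Omega(H^{d/2-1}).$$

*(c) Let $d,H\ge3$. If every environment with $d$ metrics and horizon at most $H$ has a reference system of size at most $k$ and distortion at most $D$, then $kD^3\ge\sqrt{(H-2)/27}$.*

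Section 4 proves (a), and Section 5 proves (b) and (c).

## 4 Constructing small reference systems

### 4.1 Choosing an invariant

We need a property that implies accuracy, survives backups exactly, and can be nearly preserved with few vertices.

Write points as $(x,t,z)\in\mathbb R^m\times\mathbb R\times\mathbb R$ and consider directions $(\theta,c,1)$. Fix an integer $A\ge2$, and put $\delta=1/A$ and $L=2A+4$. A *level* is a number $2^j$ with $j\in\mathbb Z$. A pair $(c,b)$ is *admissible* if $|b|$ is a level and $c\in|b|\mathbb Z$. A triple of directions is *admissible* if, for some admissible pair, it has the form
$$y=(\theta_y,c,1),\quad u=(\theta_u,c+b,1),\quad u'=(\theta',c+Ab,1),\qquad u=(1-\delta)y+\delta u'.$$

Given a polytope $V$, put $F=V+V-V$, so that $h_F=h_V+w_V$. The *margin* of a polytope $P$ over a point $p$ at such a triple is
$$M(P,p)=h_P(u)+\delta h_F(-u')-(1-\delta)\,y\cdot p.$$
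We say that $P$ *covers* $p$, relative to $V$, if the margin is nonnegative at all admissible triples.

As $b\to0$, this asks that $P$ reach as far as $p$ up to an error of order $\delta w_V$. At coarse dyadic values of $c$ it asks for more. The point is that the coarse demands imply most of the fine ones.

### 4.2 Pruning a single backup

Let $Q\subseteq V$ be nonempty polytopes and $0<\gamma\le1/2$. Write $w=w_V$, and assume for now that $V$ is full-dimensional.

*Fibers.* Let $X$ be the projection of $Q$ to the $x$-coordinates. For $x\in X$, define
$$Z(x,c)=\max_{(x,t,z)\in Q}(z+ct),\qquad Y(x,c)=\max_{(x,t,z)\in F}(-z-ct),\qquad W=Z+Y.$$
These functions are piecewise linear in each argument, concave in $x$ and convex in $c$. For $u=(\theta,c,1)$,
$$h_Q(u)\ge\theta\cdot x+Z(x,c),\qquad h_F(-u)\ge-\theta\cdot x+Y(x,c).\tag{3}$$
By linear programming duality, given $x$ and $c$, each inequality is tight for some $\theta$. Let $u_F=(\theta_F,c,1)$ make the second one tight. Then $W(x,c)=u_F\cdot q+h_V(-u_F)+w(u_F)$ for some $q\in Q$, so $W(x,c)\ge w(u_F)$. Adding the inequalities (3) gives $W(x,c)\le2w(u)$ for every $\theta$. With $\nu(c)=\min_\theta w(\theta,c,1)$, we obtain
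$$\nu(c)\le w(u_F)\le W(x,c)\le2\nu(c).\tag{4}$$

Put $\sigma=\min_\theta w(\theta,1,0)>0$, let $c^*$ minimize $\nu$, and put $\rho=\nu(c^*)/\sigma>0$. The triangle inequality yields
$$\sigma\max\{\rho,|c-c^*|/2\}\le\nu(c)\le\sigma(\rho+|c-c^*|).\tag{5}$$
In particular, all slopes of $W(x,\cdot)$ lie in $[-2\sigma,2\sigma]$.

*Selecting vertices.* We use three finite collections.

- The *radii* are the numbers $r=2^i\rho\le2\rho/\gamma$ with $i\ge0$. Put $J_r=[c^*-r,c^*+r]$.
- The *thresholds* are $0$ and $\pm\gamma\sigma(1+\frac1{4L})^j$ for $j=0,1,\dots$, up to the first value of modulus greater than $2\sigma$.
- The *test sets* of radius $r$ are $J_r$ and the nonempty sets $J_r\cap(j\ell+L\ell\mathbb Z)$, for $j\in\mathbb Z$ and levels $\ell\ge\gamma r$.

The levels $\ell\ge r$ together contribute at most three test sets, all singletons. So there are $O(\log\frac1\gamma)$ radii, $O(L\log\frac1\gamma)$ thresholds, and $O(L\log\frac1\gamma)$ test sets per radius.

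For each threshold $\tau$ and test set $C$, define on $X$ the continuous function
$$G(x)=G_{\tau,C}(x)=\min_{c\in C}\big(W(x,c)-\tau c\big),$$
and take a $\gamma$-kernel of its graph in $\mathbb R^{m+1}$. For each kernel point $(x',G(x'))$, select at most two points $(x',t,z)\in Q$ such that, for every $c\in C$, one of them satisfies
$$z+ct+Y(x',c)-\tau c\ge G(x').\tag{6}$$
Such points exist. For each vertex of the fiber of $Q$ over $x'$, the real numbers $c$ violating (6) form an open interval. The intersection of these intervals misses $C$, and it equals the intersection of two of them.

Finally, take a $\gamma$-kernel of the projection of $Q$ to the $(x,t)$-coordinates, and select one preimage in $Q$ of each of its points. Let $P$ be the convex hull of all selected points.

**Lemma 1.** *For any nonempty polytopes $Q\subseteq V$, there is a nonempty polytope $P\subseteq Q$ with $O(L^2\gamma^{-m/2}\log^3\frac1\gamma)$ vertices such that*
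$$M(P,p)\ge-44L\gamma\,w(y)$$
*for all admissible triples and all $p\in V$ covered by $Q$.*

*Proof.* Suppose first that $V$ is full-dimensional, and take the polytope $P$ constructed above. It has the stated number of vertices.

Let $p=(x,t,z)$ be covered by $Q$. Then $x\in X$. Otherwise, taking $\theta'=0$ and letting $\theta_u$ grow in a separating direction would make the margin negative. Define
$$\psi(c,b)=Z(x,c+b)+\delta Y(x,c+Ab)-(1-\delta)(z+ct).$$
If we choose $\theta_u$ and $\theta'$ to make the respective inequalities (3) tight, then $M(Q,p)=\psi(c,b)$. Hence
$$\psi\ge0\quad\text{on all admissible pairs.}\tag{7}$$
Now fix any admissible triple, and put $\ell=|b|$ and $\bar c=c+b\in\ell\mathbb Z$. Steps (i)–(iii) show that
$$M(P,p)\ge-22L\gamma\,w(u).\tag{8}$$

*(i) Distant directions.* Suppose $|\bar c-c^*|>\rho/\gamma$. Take $u^*=(\theta^*,c^*,1)$ with $w(u^*)=\sigma\rho$. By (5), $w(u^*)\le2\gamma w(u)$. The last coordinate of $u-u^*$ is zero, so the kernel of the $(x,t)$-projection gives
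$$h_Q(u)-h_P(u)\le\gamma w(u-u^*)+w(u^*)\le4\gamma w(u).$$
This implies (8). From now on, assume $|\bar c-c^*|\le\rho/\gamma$, and let $r$ be the least radius with $\bar c\in J_r$. By (5), $\sigma r\le4w(u)$.

*(ii) Using one kernel.* Let $\tau$ be a threshold and $C\ni\bar c$ a test set of radius $r$. Put
$$e=W(x,\bar c)-\tau\bar c-G_{\tau,C}(x).$$
Take $u_F$ for $(x,\bar c)$ as above, so that $Y(x',\bar c)\le Y(x,\bar c)+\theta_F\cdot(x'-x)$ for all $x'\in X$. Put $\lambda=\theta_u-\theta_F$.

By (4), $w_X(\lambda)\le w(u-u_F)\le3w(u)$. By (4) and (5), $G$ varies over $X$ by at most $2\sigma r\le8w(u)$. Some kernel point therefore satisfies
$$\lambda\cdot x'+G(x')\ge\lambda\cdot x+G(x)-11\gamma w(u).$$
Together with (6), this gives
$$h_P(u)\ge\theta_u\cdot x'+G(x')+\tau\bar c-Y(x',\bar c)\ge\theta_u\cdot x+Z(x,\bar c)-e-11\gamma w(u).$$
Applying (3) to $u'$, we get $M(P,p)\ge\psi(c,b)-e-11\gamma w(u)$. Since $L\ge8$ and $\sigma r\le 4w(u)$, inequality (8) follows once we find $\tau$ and $C$ with
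$$\psi(c,b)-e\ge-5L\gamma\sigma r.\tag{9}$$

*(iii) Choosing the kernel.* We suppress the argument $x$. Let $Z',Y'$ be subgradients of $Z,Y$ at $\bar c$, and put $W'=Z'+Y'$.

Call a level $\Lambda$ *critical* if some threshold $\tau$ lies weakly between the secant slopes of $W$ over $[\bar c-L\Lambda,\bar c]$ and $[\bar c,\bar c+L\Lambda]$. In that case, $\bar c$ minimizes the convex function $c'\mapsto W(c')-\tau c'$ on $\bar c+L\Lambda\mathbb Z$. Moreover, this function attains its minimum over $\mathbb R$ within $L\Lambda$ of $\bar c$, so
$$e\le|W'-\tau|\,L\Lambda\quad\text{for }C=J_r.\tag{10}$$
Every level with $L\Lambda\ge10r$ is critical with $\tau=0$, because (4) and (5) give $W(\bar c\pm L\Lambda)\ge4.5\sigma r$ and $W(\bar c)\le4\sigma r$. Let $\Lambda$ be the least critical level with $\Lambda\ge\ell$.

If $\Lambda=\ell\ge\gamma r$, the test set $C=J_r\cap(\bar c+L\ell\mathbb Z)$ gives $e=0$. If $\Lambda=\ell<\gamma r$, then (10) gives $e\le4L\gamma\sigma r$. In both cases, (9) follows from (7).

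It remains to treat $\Lambda\ge2\ell$. Here $\Lambda/2$ is not critical. So $L\Lambda<20r$, and both secant slopes for the step $L\Lambda/2$ lie strictly between two consecutive thresholds $\tau_1<\tau_2$, as does $W'$. Put $\kappa=\tau_2-\tau_1$. The interval between the secant slopes grows with the step, so we can take $\tau\in\{\tau_1,\tau_2\}$. Then (10) gives $e\le\kappa L\Lambda$.

Within distance $L\Lambda/2$ of $\bar c$, the function $W$ exceeds its tangent at $\bar c$ by at most $\kappa L\Lambda/2$. The same holds for $Z$ and $Y$, since their excesses are nonnegative and add up to that of $W$. Replacing $Z$ and $Y$ by these tangents turns $\psi$ into an affine function $\psi_0\le\psi$, whose slope in $b$ is $Z'+\delta AY'=W'$.

Choose $\hat b=\pm\Lambda$ with $W'\hat b\le0$, and let $c_-\le c\le c_+$ be consecutive points of $\Lambda\mathbb Z$. The pairs $(c_\pm,\hat b)$ are admissible. The numbers $c_\pm+\hat b$ and $c_\pm+A\hat b$ lie within $(A+2)\Lambda=L\Lambda/2$ of $\bar c$. By (7), $\psi_0(c_\pm,\hat b)\ge-\kappa L\Lambda$, and hence $\psi_0(c,\hat b)\ge-\kappa L\Lambda$. As $|b|\le\Lambda/2$,
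$$\psi(c,b)-e\ge\psi_0(c,\hat b)+W'(b-\hat b)-\kappa L\Lambda\ge\Lambda\big(|W'|/2-2\kappa L\big).$$
If neither $\tau_1$ nor $\tau_2$ is zero, then $\kappa\le|W'|/(4L)$ and the right side is nonnegative. Otherwise $\kappa=\gamma\sigma$, and it is at least $-40\gamma\sigma r$. This proves (9), and thus (8).

*(iv) Passing from $u$ to $y$.* For any $q\in P$ we have $h_P(u)+\delta h_V(-u')\ge(1-\delta)y\cdot q$. Since $p,q\in V$,
$$M(P,p)\ge\delta w(u')-(1-\delta)w(y)\ge w(u)-2w(y).$$
So either the margin is nonnegative, or $w(u)\le2w(y)$ and (8) gives the claim.

If $V$ is not full-dimensional, apply the result to $V+[-\zeta,\zeta]^d$. This enlargement only increases margins, so covered points stay covered. Then let $\zeta\to0$ along a sequence for which the vertex lists of $P$ converge. ∎

### 4.3 Propagating the invariant

Put
$$A=\lceil4/\varepsilon\rceil,\qquad\eta=\frac{\varepsilon}{2(d+1)H},\qquad\gamma=\frac{\eta}{176L(d+1)}.$$
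Let $o_s$ be the centroid of $\mathcal V(s)$. Define targets $R(s)\subseteq\mathcal V(s)$ by $R(s)=\{0\}$ at terminal states and $R(s)=(1-\eta)BR(s)+\eta o_s$ elsewhere. Backward induction with (2) gives
$$h_{BR(s)}\ge h_s-\eta(H(s)-1)w_s,\qquad h_{R(s)}\ge h_s-\eta H(s)w_s.\tag{11}$$
By (1) and (11), the shrinking leaves room for pruning:
$$h_{BR(s)}(y)-h_{R(s)}(y)=\eta\big(h_{BR(s)}(y)-y\cdot o_s\big)\ge\frac{\eta\,w_s(y)}{2(d+1)}.\tag{12}$$
Define $P(s)$ by backward induction, applying Lemma 1 to $Q=BP(s)$ and $V=\mathcal V(s)$.

*Proof of Theorem 1(a).* We claim that $P(s)$ covers every point of $R(s)$, relative to $\mathcal V(s)$. This is trivial at terminal states. At any other state, fix an admissible triple and an action attaining $h_{BR(s)}(y)$. By (2), the identity $u-\delta u'=(1-\delta)y$, and the induction hypothesis,
$$\begin{aligned}
h_{BP(s)}(u)+\delta(h_s+w_s)(-u')
&\ge\mathbb E\big[(1-\delta)y\cdot f+h_{P(s')}(u)+\delta(h_{s'}+w_{s'})(-u')\big]\\
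&\ge(1-\delta)h_{BR(s)}(y).
\end{aligned}$$
So $BP(s)$ covers all of $BR(s)$. After pruning, the margins over $BR(s)$ are at least $-44L\gamma w_s(y)=-\eta w_s(y)/(4(d+1))$. By (12) and $1-\delta\ge1/2$, the margins over $R(s)$ are nonnegative, which proves the claim.

Now take $y=(\theta,c,1)$ with $c$ a dyadic rational, put $\theta_u=\theta'=\theta$, and let $b\to0$. With (11), we obtain
$$h_{P(s)}(y)\ge(1-\delta)h_{R(s)}(y)-\delta\big(2w_s(y)-h_s(y)\big)\ge h_s(y)-(\eta H+2\delta)w_s(y).$$
Here $\eta H+2\delta\le\varepsilon$. By homogeneity and continuity, the inequality extends to all $y$ with nonnegative last coordinate.

Running the construction for $-f$ and negating the result handles the other directions. The statewise convex hull of the two systems is a reference system, since $B$ is monotone. It is $\varepsilon$-accurate, and its size is as stated because $L=O(1/\varepsilon)$ and $1/\gamma=O(H/\varepsilon^2)$. ∎

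## 5 Constructing hard environments

### 5.1 Hiding shears in one metric

Let $m\ge1$. For $\xi\in\mathbb R^m$, let $g_\xi(x,z)=(x,z+\xi\cdot x)$ be a shear of $\mathbb R^{m+1}$. Fix $k$, a nonempty compact convex set $K_0\subset\mathbb R^{m+1}$, and vectors $\xi_1,\dots,\xi_T$. Put
$$\Gamma_jK=\tfrac12g_{\xi_j}K+\tfrac12g_{-\xi_j}K,\qquad K_j=\Gamma_jK_{j-1}.$$
Let $\mathcal P_0$ be the family of nonempty polytopes in $K_0$ with at most $k$ vertices. Let $\mathcal P_j$ consist of the nonempty polytopes with at most $k$ vertices that lie in $\Gamma_jP$ for some $P\in\mathcal P_{j-1}$. Each $\mathcal P_j$ is compact in the Hausdorff metric.

In $\Gamma_jP$, both summands are shears of the *same* polytope. A reference system is under no such restriction, since it may adapt its polytopes to each successor state. We remove this freedom with one extra metric. A *view* is a state together with a linear map
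$$\pi_{c,\beta}(x,t,z)=(x,\ z+ct+\beta\cdot x).$$
In the following lemma, no initial state is distinguished.

**Lemma 2.** *For all $j\le T$ and $\zeta>0$, there are an environment with $m+2$ metrics and horizon $j+1$, and a finite set of views, with the following property. For every reference system $P$ of size at most $k$, some view $(s,\pi)$ has $\pi\mathcal V(s)$ within Hausdorff distance $\zeta$ of $K_j$, and $\pi P(s)$ within distance $\zeta$ of a member of $\mathcal P_j$.*

*Proof.* For $j=0$, take one state whose actions end the episode with Deltas $(x,0,z)$, where $(x,z)$ ranges over a finite $\zeta$-net of $K_0$. Use the map $\pi_{0,0}$.

For $j\ge1$, put $\xi=\xi_j$ and $\zeta'=\zeta/(3+3|\xi|)$. Take an environment $E$ and views $(s_i,\pi_{c_i,\beta_i})$, $1\le i\le q$, for $j-1$ and $\zeta'$. Partition $\mathcal P_{j-1}$ into finitely many classes of diameter at most $\zeta'$, say $q'$ of them, and let $N>qq'$. Choose $J$ so large that $\pi_{c,\beta_i}$ and $\pi_{c_i,\beta_i}$ differ by at most $\zeta'$ on $\mathcal V(s_i)$ whenever $|c-c_i|\le2/J$.

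For each $\mathbf n\in\{1,\dots,N\}^q$, make a copy $E_{\mathbf n}$ of $E$ whose Deltas are transformed by the invertible map
$$U_{\mathbf n}(x,t,z)=\Big(x,\ \ t+J(\xi\cdot x)\sum_in_i,\ \ z-J(\xi\cdot x)\sum_in_ic_i\Big).$$
Then $\pi_{c,\beta}U_{\mathbf n}=\pi_{c,\beta+\omega_{\mathbf n}(c)}$, where $\omega_{\mathbf n}(c)=J\xi\sum_in_i(c-c_i)$.

For each $i$ and each pair $\mathbf n,\mathbf n'$ that differ only in coordinate $i$, add a new state. Under every action it leads, with zero Delta and equal probabilities, to the copies of $s_i$ in $E_{\mathbf n}$ and $E_{\mathbf n'}$. Give it the view $\pi=\pi_{c,\beta}$ with
$$c=c_i+\frac2{J(n_i-n_i')},\qquad\beta=\beta_i+\xi-\omega_{\mathbf n}(c).$$
Since $\omega_{\mathbf n}(c)-\omega_{\mathbf n'}(c)=2\xi$, we have
$$\pi U_{\mathbf n}=g_\xi\pi_{c,\beta_i},\qquad\pi U_{\mathbf n'}=g_{-\xi}\pi_{c,\beta_i}.\tag{13}$$

Let $P$ be a reference system of size at most $k$ for the new environment. Restricting it to $E_{\mathbf n}$ and applying $U_{\mathbf n}^{-1}$ gives a reference system $P_{\mathbf n}$ for $E$. Color $\mathbf n$ by the index of the view, and the class of the member of $\mathcal P_{j-1}$, that the induction hypothesis provides for $P_{\mathbf n}$. Some color occurs more than $N^{q-1}$ times. If its index is $i$, then two points $\mathbf n,\mathbf n'$ of this color differ only in coordinate $i$. Let $(s,\pi)$ be the corresponding new view.

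Fix a member $P^*$ of the common class. Both $\pi_{c,\beta_i}P_{\mathbf n}(s_i)$ and $\pi_{c,\beta_i}P_{\mathbf n'}(s_i)$ are within $3\zeta'$ of $P^*$, and $\pi_{c,\beta_i}\mathcal V(s_i)$ is within $2\zeta'$ of $K_{j-1}$. The maps $g_{\pm\xi}$ have norm at most $1+|\xi|$. By (13), $\pi\mathcal V(s)$ is therefore within $\zeta$ of $K_j$, and every point of $\pi P(s)$ is within $\zeta$ of $\Gamma_jP^*$. Moving each vertex of $\pi P(s)$ to its nearest point in $\Gamma_jP^*$ gives the required member of $\mathcal P_j$. ∎

Take $j=T$ and add an initial state that leads to a uniformly random other state. The inequalities defining accuracy and distortion are preserved by linear maps and by Hausdorff limits. Letting $\zeta\to0$ and using the compactness of $\mathcal P_T$ gives the following.

**Corollary 1.** *If every environment with $m+2$ metrics and horizon at most $T+2$ has an $\varepsilon$-accurate reference system of size at most $k$, then some $P\in\mathcal P_T$ satisfies $h_P\ge h_{K_T}-\varepsilon w_{K_T}$. With distortion at most $D$ in place of accuracy, some $P\in\mathcal P_T$ satisfies $w_P\ge w_{K_T}/D$.*

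### 5.2 Counting vertices

We touch the polytopes with paraboloids and show that each vertex can serve only a bounded set of them. The argument is a discrete adaptation of the contact-set method behind the parabolic Alexandrov–Bakelman–Pucci estimate [11].

*Proof of Theorem 1(b).* Let $k=k_d(H,\varepsilon)$, $n=\lfloor(H-2)/m\rfloor$ and $T=mn$, and let $\xi_j$ cycle through the unit vectors of $\mathbb R^m$. Each block of $m$ operators $\Gamma_j$ composes to $K\mapsto\mathbb E\,g_\xi K$, with $\xi$ uniform on $\{\pm1\}^m$. Take
$$K_0=\operatorname{conv}\{(x,-|x|^2/2):|x|\le r\},\qquad r=8m\sqrt n.$$
Corollary 1 gives polytopes $P_0\subseteq K_0$ and $P_i\subseteq\mathbb E\,g_\xi P_{i-1}$ for $1\le i\le n$. Each has at most $k$ vertices, and $h_{P_n}\ge h_{K_T}-\varepsilon w_{K_T}$.

*(i) The value to be attained.* Let $|\theta|\le\sqrt n$, and let $S$ be $\theta$ plus a sum of $n$ independent copies of $\xi$. Then $\mathbb E|S|^2=|\theta|^2+mn$ and $\mathbb E|S|^4\le32m^2n^2$. Using $(|S|-r)_+\le|S|^2/(4r)$, we find
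$$h_{K_T}(\theta,1)=\tfrac12\mathbb E\big[|S|^2-(|S|-r)_+^2\big]\ge\tfrac12(|\theta|^2+mn)-n/64.$$
Also $w_{K_T}(\theta,1)\le r^2/2+2r\,\mathbb E|S|\le64m^2n$. Hence
$$h_{P_n}(\theta,1)\ge\tfrac12(|\theta|^2+mn)-n/32.\tag{14}$$

*(ii) Touching with paraboloids.* Put $\mu=1/(32m)$ and $\lambda=1-\mu$, and define
$$\varphi_\theta(x,z)=z+\mu\,\theta\cdot x+\lambda|x|^2/2,\qquad\Phi_i(\theta)=\max_{P_i}\varphi_\theta.$$
Since $z\le-|x|^2/2$ on $K_0$, we have $\Phi_0(\theta)\le\mu|\theta|^2/2$. Since $\varphi_\theta(x,z)\ge z+\theta\cdot x-\lambda|\theta|^2/2$, inequality (14) then gives
$$\Phi_n(\theta)-\Phi_0(\theta)\ge mn/2-n/32.\tag{15}$$

For each $i\ge1$ and each vertex $v=(x,z)$ of $P_i$, fix a representation $v=\mathbb E\,g_\xi v_\xi$ with $v_\xi=(x+\Delta_\xi,z_\xi)\in P_{i-1}$. Then $\mathbb E\Delta_\xi=0$ and $z=\mathbb E[z_\xi+\xi\cdot\Delta_\xi]$. The convex function $\varphi_\theta$ attains $\Phi_i(\theta)$ at a vertex $v$. For that vertex, completing the square gives
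$$\Phi_{i-1}(\theta)+\frac m{2\lambda}-\Phi_i(\theta)=\mathbb E\big[\Phi_{i-1}(\theta)-\varphi_\theta(v_\xi)\big]+\frac{\mathbb E|\lambda\Delta_\xi-\xi|^2}{2\lambda}.\tag{16}$$
Both terms on the right are nonnegative. By (15), the left sides sum over $i$ to at most $\mu mn+n/32=n/16$.

Say that $(i,v)$ *serves* $\theta$ if $v$ attains $\Phi_i(\theta)$ and (16) is at most $1/8$. Every $\theta$ with $|\theta|\le\sqrt n$ is then served by at least $n/2$ pairs.

*(iii) Each pair serves a bounded set.* Suppose $(i,v)$ serves both $\theta$ and $\theta'$, and put $e=\theta-\theta'$. The quantities $\Phi_{i-1}(\theta')-\varphi_{\theta'}(v_\xi)$ and $\Phi_{i-1}(\theta)-\varphi_\theta(v_\xi)$ are nonnegative and have means at most $1/8$. Their difference is $\mu\,e\cdot\Delta_\xi$ plus a constant. Multiplying by $\xi$ and taking expectations gives
$$\big|\mathbb E[\xi\,(e\cdot\Delta_\xi)]\big|\le\frac{\sqrt m}{4\mu}=8m^{3/2}.$$
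On the other hand, $\mathbb E[\xi\,(e\cdot\xi)]=e$, and (16) gives $\mathbb E|\lambda\Delta_\xi-\xi|^2\le1/4$. The coordinates of $\xi$ are orthonormal random variables, so Bessel's inequality gives
$$\big|\lambda\,\mathbb E[\xi\,(e\cdot\Delta_\xi)]-e\big|\le|e|/2.$$
Together these imply $|e|\le16m^{3/2}$.

Take a maximal subset of the ball $|\theta|\le\sqrt n$ with pairwise distances greater than $16m^{3/2}$. By comparing volumes, it has at least $(n/(256m^3))^{m/2}$ points. Each point is served by at least $n/2$ pairs, and each of the at most $kn$ pairs serves at most one point. The bound on $k$ follows. ∎

### 5.3 Bounding the distortion

For $m=1$ and a segment $K_0$, the recursion defining $\mathcal P_T$ is a geometric form of the coin problem. The cube root below corresponds to the threshold found for that problem by Braverman, Garg and Zamir [5]. We prove the estimate we need directly.

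*Proof of Theorem 1(c).* By padding with zero metrics, we may assume $d=3$. Take $T=H-2$, $K_0=[-1,1]\times\{0\}$, and all $\xi_j=1$. If $S$ is a sum of $T$ independent signs, Hölder's inequality gives
$$w_{K_T}(0,1)=2\,\mathbb E|S|\ge2(\mathbb ES^2)^{3/2}(\mathbb ES^4)^{-1/2}\ge2\sqrt{T/3}.$$

Let $P_0\subseteq K_0$ and $P_j\subseteq\Gamma_jP_{j-1}$ have at most $k$ vertices each. Starting from any vertex $v_T=(x_T,z_T)$ of $P_T$, run a Markov chain downwards. Given $v_j$, draw a fair sign $\chi_j$ and then a vertex $v_{j-1}$ of $P_{j-1}$, in such a way that $\mathbb E[g_{\chi_j}v_{j-1}\mid v_j]=v_j$. The first coordinates $x_T,\dots,x_0$ form a martingale in $[-1,1]$, and $z_T=\sum_j\mathbb E[\chi_j(x_{j-1}-x_j)]$.

For each of the at most $kT$ pairs $(j,v)$ with $j\ge1$ and positive probability, put $p=\Pr(v_j=v)$ and $\alpha=\mathbb E[\,|x_{j-1}-x_j|\mid v_j=v]$. Then $|z_T|\le\sum p\alpha$. Orthogonality of the martingale increments gives $\sum p\alpha^2\le1$.

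For an independent copy of the chain, the distances $|x_j-x_j'|$ form a submartingale as $j$ decreases. On the event $v_j=v_j'=v$, Jensen's inequality shows that the expected increment is at least $\alpha$. Thus $\sum p^2\alpha\le\mathbb E|x_0-x_0'|\le1$, where the last bound holds for any two independent, identically distributed variables in $[-1,1]$. By Hölder's inequality,
$$|z_T|\le\sum(p^2\alpha)^{1/3}(p\alpha^2)^{1/3}\le(kT)^{1/3}.$$
Every member of $\mathcal P_T$ therefore has width at most $2(kT)^{1/3}$ in the direction $(0,1)$. Corollary 1 gives $D(kT)^{1/3}\ge\sqrt{T/3}$, which is the claim. ∎

## 6 Discussion and conclusion

### 6.1 Special cases

*One or two metrics.* For $d=1$, the feasibility sets are intervals, so two vertices represent them exactly. For $d=2$, no number of Markov policies suffices even at horizon three. General reference systems nevertheless need only $O(\varepsilon^{-2}\log^3(H/\varepsilon))$ vertices, whatever the number of states.

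*Three metrics.* Parts (a) and (c) show that $k_3(H,\varepsilon)$ is $\sqrt H$, up to logarithmic factors, for every fixed $0<\varepsilon<1/2$.

*Simplices.* Taking $k=d+1$ in (c) shows that for $d\ge3$, some environments force distortion $\Omega(H^{1/6})$ on every Bellman-consistent family of simplices. This does not affect the guarantee of [8] for a given initial aspiration. It does mean that no better choice of simplices can always preserve a fixed share of the agent's options at all states.

### 6.2 Limitations

Our bounds count vertices and make no claim about running time. The upper bound improves on stepwise kernels in its dependence on $H$, but not on $\varepsilon$. We have not determined the logarithmic factors, nor whether (b) extends to all $\varepsilon<1/2$ when $d\ge4$.

The hard environments consist of random transitions followed by a single decision, but they have very many states and Deltas of widely differing magnitudes. It remains open how the necessary size depends on the number of states.

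## References

1. Agarwal, P.K., Cormode, G., Huang, Z., Phillips, J.M., Wei, Z., Yi, K.: Mergeable summaries. PODS (2012)
2. Agarwal, P.K., Har-Peled, S., Varadarajan, K.R.: Approximating extent measures of points. J. ACM 51 (2004)
3. Barrett, L., Narayanan, S.: Learning all optimal policies with multiple criteria. ICML (2008)
4. Braverman, M., Garg, S., Woodruff, D.P.: The coin problem with applications to data streams. FOCS (2020)
5. Braverman, M., Garg, S., Zamir, O.: Tight space complexity of the coin problem. FOCS (2021); ECCC TR21-083
6. Chan, T.M.: Faster core-set constructions and data-stream algorithms in fixed dimensions. Comput. Geom. 35 (2006)
7. Delgrange, F., Katoen, J.-P., Quatmann, T., Randour, M.: Simple strategies in multi-objective MDPs. arXiv:1910.11024
8. Dima, S., Fischer, S., Heitzig, J., Oliver, J.: Non-maximizing policies that fulfill multi-criterion aspirations in expectation. arXiv:2408.04385
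9. Etessami, K., Kwiatkowska, M., Vardi, M.Y., Yannakakis, M.: Multi-objective model checking of Markov decision processes. arXiv:0810.5728
10. Huang, L., Li, J., Phillips, J.M., Wang, H.: ε-Kernel coresets for stochastic points. arXiv:1411.0194
11. Krylov, N.V.: Sequences of convex functions and estimates of the maximum of the solution of a parabolic equation. Siberian Math. J. 17 (1976)
12. Wang, Y.: Tight streaming lower bounds for deterministic approximate counting. arXiv:2406.12149
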